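\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Self-organization in two dimensions, provably.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kohonen's self-organizing map, introduced in 1982, is named for its ability to turn a scrambled lattice of points into an ordered one. In one dimension this is a classical theorem. For planar lattices it was known that order can be reached and can be lost again; whether it prevails in the long run has remained open. We prove that it does in the wide-neighborhood phase of the algorithm, on every sufficiently fine lattice that fills a disk. The inputs may have any dimension $d\geq2$ and any bounded, compactly supported density that is bounded below near its mean. With gain $a/\log t$ and from every initial state, the map is almost surely ordered from some time on. With a small constant gain, it is disordered with exponentially small probability. The proof adapts the contraction argument of Linderman \& Steinerberger for the early exaggeration phase of t-SNE.
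\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
The self-organizing map of Kohonen \cite{koh} is a standard method for displaying high-dimensional data in the plane. Each unit of a lattice carries a weight vector in data space. When an input arrives, the unit with the closest weight wins, and the weights of the winner and of its lattice neighbors move towards the input. In simulations, random initial weights soon arrange themselves into an unfolded copy of the lattice.

For a chain of units and inputs on the line this is well understood. Monotone configurations are absorbing, and with constant gain they are reached almost surely (Cottrell \& Fort \cite{cf}, Bouton \& Pag\`es \cite{bp}). Proving self-organization in higher dimension is a long-standing problem, see the surveys \cite{cfp,fort,corv}. There is no natural order to preserve, and there is no energy function \cite{eos}.

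\subsection{What is known in the plane.}
Flanagan \cite{fla} showed that with constant gain an ordered state is reached with positive probability, by exhibiting input sequences that lead there. Fort \& Pag\`es \cite{fp} and Huang, Babri \& Li \cite{hbl} showed that ordered states can be left again. Sadeghi \cite{sad} proved convergence in distribution, which does not say where the limiting law lives. Ritter \& Schulten \cite{rs} study fluctuations of a map that is assumed to be ordered. Cottrell, Fort \& Pag\`es describe the situation as follows.
\begin{quote}
[...] the organization is temporarily reached and [...] even if we guess that it is almost stable, dis-organization may occur with positive probability. (\cite[\S5.1]{cfp})
\end{quote}
We know of no earlier theorem which shows, for a nontrivial planar lattice and arbitrary initial weights, that order is more likely than disorder at large times.

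\subsection{Wide neighborhoods.}
In practice, training begins with a wide neighborhood. This phase is expected to produce the order, and the neighborhood is narrowed afterwards. t-SNE has a similar opening phase, called early exaggeration, which was analyzed by Linderman \& Steinerberger \cite{ls}. They write the iteration as an averaging step plus a small error. Such a system contracts to the scale of the error no matter how its coefficients vary in time, and at that scale the algorithm resembles a spectral method.

A wide neighborhood puts Kohonen's algorithm in the same form. Its coefficients depend discontinuously on the state through the winner, but the contraction argument does not need to know who wins. We apply that argument to the weights, to their difference quotients, and to the remainder after a quadratic polynomial has been subtracted. This reduces the question of order, for any number of units, to the rank of a single $d\times2$ matrix.

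\subsection{Summary of main results.}
Suppose that the neighborhood is wide and that the lattice fills a disk. Precise statements follow in \S\ref{sec:main} and \S\ref{sec:pca}.
\begin{enumerate}
\item \textit{Permanent order.} With gain $a/\log t$, almost surely the map is disordered at only finitely many times. A gain of this order was suggested by Cottrell \& Fort for the one-dimensional algorithm, see \cite[\S3.1]{cfp}.
\item \textit{Almost stability.} With a small constant gain $\eps$, the probability of disorder at large times is exponentially small in $1/\eps$.
\item \textit{Arbitrary initialization and size.} Both statements hold from every initial state, and the parameters do not depend on the number of units.
\item \textit{Shape.} For planar inputs we identify the ordered map up to a rotation or reflection of the lattice. For uniform inputs on a square it is nearly a similarity.
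\end{enumerate}
As in \cite{ls}, the results concern the opening phase. We prove nothing about the later phase in which the neighborhood shrinks.

\subsection{Organization.}
In \S\ref{sec:main} we fix notation and state the main theorem. In \S\ref{sec:pca} we relate the algorithm to principal components. The deterministic estimates are collected in \S\ref{sec:ingredients}, and the theorems are proved in \S\ref{sec:proof}.

\section{Kohonen's algorithm: Notation and the main result}\label{sec:main}

\subsection{The algorithm}
The units form a finite subset $R$ of the closed unit disk $\mathbb D\subset\R^2$. We fix $N\geq16$ such that distinct units are at least $1/N$ apart. A state is a map $w:R\to\R^d$. The inputs $x_0,x_1,\dots$ are independent with law $\mu$, and $\F_t$ is generated by $x_0,\dots,x_{t-1}$. The winner $c_t\in R$ minimizes $|x_t-w_t(r)|$, with any fixed rule for ties, and
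$$ w_{t+1}(r)=w_t(r)+\eps_t\,h(r,c_t)\,(x_t-w_t(r)),\qquad h(r,c)=\Lambda\!\left(\frac{|r-c|^2}{\sigma^2}\right).$$
The gains $\eps_t\in(0,1/2]$ are nonincreasing. The initial weights are arbitrary points in the convex hull of the support of $\mu$.

Let $0<\theta<1$. We call $w$ \textit{$\theta$-ordered} if there is a linear map $L:\R^2\to\R^d$ with smallest singular value $\lambda_2(L)>0$ such that
$$ |w(r)-w(r')-L(r-r')|\leq\theta\,\lambda_2(L)\,|r-r'|\qquad\text{for all } r,r'\in R.$$
This is a strong notion of order. If $L^+$ is the pseudoinverse of $L$, then $r\mapsto L^+w(r)-r$ is $\theta$-Lipschitz. By Kirszbraun's theorem $L^+w$ therefore extends to a bi-Lipschitz homeomorphism of the plane. On a square lattice, its first coordinate increases along every row and its second along every column. Up to this linear change of coordinates, that is the notion of order in \cite[Theorem 8]{cfp}.

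\subsection{Main result}
We make three assumptions.\\

\textit{1. Inputs.} The law $\mu$ on $\R^d$, $d\geq2$, has bounded support and a bounded density that is bounded below near its mean. For instance, any density that is bounded above and below on a convex body and vanishes outside it qualifies. After translating and scaling, $\mu$ has mean $0$, is supported in the unit ball, and has density at least $f_0>0$ on $B(0,4\rho)$ for some $\rho>0$.\\

\textit{2. Wide neighborhood.} The function $\Lambda:[0,\infty)\to[0,1]$ is $C^2$ near $0$, with $\Lambda(0)=1$ and $\Lambda'(0)=-1/2$, and $\sigma\geq\sigma_0$. The usual Gaussian neighborhood is $\Lambda(v)=e^{-v/2}$.\\

\textit{3. Round lattice.} Every point of $\mathbb D$ lies within distance $\sigma^{-4}$ of a unit. An example is $R=\mathbb D\cap N^{-1}\mathbb Z^2$ for any $N\geq2\sigma^4$. Hexagonal and irregular lattices are allowed as well.

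\begin{thm}\label{thm:main}
Given $\mu,\Lambda,\theta$, there are $a_0>0$ and $\sigma_0\geq 4/a_0^{2}$ such that the following holds under Assumptions 1--3 for every initial state. The constants $C',\eps_0>0$ depend only on $\mu,\Lambda,\theta,\sigma$.
\begin{enumerate}
\item[(a)] Let $\eps_t=a/\log(t+3)$ with $2/\sqrt\sigma\leq a\leq a_0$. Then almost surely there is a time $t_*$ such that $w_t$ is $\theta$-ordered for all $t\geq t_*$. The first such time satisfies
$$\E\,t_*\leq C'\log N\,\log\log N.$$
\item[(b)] Let $\eps_t=\eps\leq\eps_0$ and $t\geq C'\eps^{-1}\log N+e^{2/(\eps\sqrt\sigma)}$. Then, with probability at least $1-e^{-a_0/\eps}$, the state is $\theta$-ordered at all times in $[t,\,t+e^{a_0/\eps}]$.
\end{enumerate}
\end{thm}

\textit{Remarks.}
\begin{enumerate}
\item By (b), every invariant law of the constant gain algorithm gives mass at least $1-e^{-a_0/\eps}$ to the ordered states.
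\item One may leave the logarithmic schedule at a large time $t$ and continue with any smaller gains, for example of Robbins--Monro type. The proof shows that the map is then ordered at all later times with probability $1-O(t^{-3})$.
\item We do not claim that the weights converge. Nor do we exclude shallow disordered attractors of the mean dynamics, which is the question of `weak organization' in \cite{fp}. The theorem shows that such attractors cannot hold the algorithm at these gains. The constants produced by the proof are far from practical values.
\end{enumerate}

\section{A connection to principal components}\label{sec:pca}

We will see that $w_t(r)\approx m_t+\sigma^{-2}A_tr$ for a vector $m_t$ and a $d\times2$ matrix $A_t$. The following formal computation explains the proof, which does not rely on it. A map this small is far from a typical input $x$, so the winner is close to the boundary point $A^Tx/|A^Tx|$. The mean motion of $A$ is then
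$$ \dot A=(Q(A)-I)A,\qquad Q(A)=\E\,\frac{xx^T}{|A^Tx|}.$$
This is a power iteration for a reweighted covariance matrix, similar to those used in robust principal component analysis \cite{ding}. As $A$ approaches rank one, $Q(A)$ blows up in the missing directions, because $\int dv/|v|$ diverges. Thus a flattened map opens up again, however anisotropic the data are.

For $d=2$ we can say which shape it takes. The function
$$\Phi(S)=\E\sqrt{\langle x,Sx\rangle}-\tfrac12\operatorname{tr}S$$
is strictly concave on the positive semidefinite matrices and tends to $-\infty$ at infinity. It has a unique maximizer $S_*$, and $S_*\neq0$.

\begin{thm}\label{thm:shape}
Let $d=2$. The constants $a_0,\sigma_0$ in Theorem \ref{thm:main}(a) can be chosen so that almost surely, for all large $t$, the state $w_t$ is $\theta$-ordered with $L=\sigma^{-2}A_t$ and $\|A_tA_t^T-S_*\|\leq\theta$.
\end{thm}

\textit{Example.} Let $\mu$ be uniform on a square or a disk, and let $R$ be cut from the square or the hexagonal lattice. By symmetry and uniqueness, $S_*$ is a multiple of the identity. For small $\theta$, the map therefore multiplies all distances by a common factor, up to an error of one percent. Take two adjacent units and the midpoint of their weights, and measure lengths in units of the scaled lattice spacing. The two weights have squared distance at most $1.01^2/4$ from the midpoint. By the parallelogram law, every other weight has squared distance at least $0.99^2-1.01^2/4$, which is larger. So the Voronoi cells of adjacent units share an edge. This is the definition of an organized map proposed by Fort \& Pag\`es \cite{fp}.\\

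The disk matters in the computation above. If the units fill a rectangle, the typical winner is a corner. The two columns of $A$ then formally solve decoupled equations, and at leading order nothing keeps them from becoming parallel.
\begin{quote}
\textbf{Open problem.} Does permanent order also occur on rectangular lattices? Does it survive when the neighborhood is slowly narrowed?
\end{quote}

\section{Ingredients for the proof: Contraction and pulses}\label{sec:ingredients}

We write
$$\eta=\sigma^{-2},\qquad s=\eta^{1/3},\qquad\tau=\eta^{3/4},\qquad T(i,j)=\sum_{i\leq t<j}\eps_t,\qquad\Pi(i,j)=\prod_{i\leq t<j}(1-\eps_t),$$
and call $T(i,j)$ the duration of $[i,j]$. Throughout, $\eta$ is small in terms of $\mu,\Lambda,\theta$, and $o(\cdot)$ refers to $\eta\to0$. Constants $C$ and $O(\cdot)$ depend only on $\mu$ and $\Lambda$; in particular they do not depend on $R$. Lipschitz constants are taken with respect to $r\in R$.

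\subsection{Contraction}
Set $m_0=0$, $q_0=0$, $A_0=0$, $y_t=x_t-m_t$ and
$$ m_{t+1}=(1-\eps_t)m_t+\eps_tx_t,\qquad q_{t+1}=(1-\eps_t)q_t+\eps_ty_t,\qquad A_{t+1}=(1-\eps_t)A_t+\eps_ty_tc_t^T.$$
Then $|m_t|\leq1$, while $|y_t|$, $|q_t|$ and the Frobenius norm of $A_t$ are at most $2$. Define $W_t$ and $\Gamma_t$ by
$$ w_t(r)=m_t+\eta W_t(r),\qquad W_t(r)=A_tr-\tfrac12|r|^2q_t+\Gamma_t(r).$$
The first lemma plays the role of the contraction inequality in \cite{ls}.

\begin{lemma}[Contraction]\label{lem:contract}
There is a deterministic time $t_0$ with $T(0,t_0)\leq C\log(N/\eta)$ such that, for every initial state, every input sequence in the unit ball and every $t\geq t_0$,
$$\sup|W_t|+\Lip W_t\leq49\qquad\text{and}\qquad\Lip\Gamma_t\leq C\eta.$$
\end{lemma}

\begin{proof}
Write $h=1-\eta\ell$. By Taylor's formula $\ell(r,c)=\frac12|r-c|^2+\eta\ell_1(r,c)$ with $|\ell_1|+\Lip\ell_1\leq C$. In particular $0\leq\ell\leq3$, $\Lip\ell\leq3$ and $h\geq1/2$. With all kernels evaluated at $(\cdot,c_t)$, the algorithm reads
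$$W_{t+1}=(1-\eps_th)W_t-\eps_t\ell\,y_t.$$
Hence $M_t=\sup|W_t|+\Lip W_t$ satisfies
$$M_{t+1}\leq(1-\eps_t/2+3\eta\eps_t)M_t+12\eps_t\leq(1-\eps_t/4)M_t+12\eps_t.$$
Since $M_0\leq3N/\eta$, we have $M_t\leq49$ as soon as $T(0,t)\geq4\log(3N/\eta)$. From then on $\Lip\Gamma_t\leq53$. Expanding $|r-c_t|^2$ gives
$$\Gamma_{t+1}=(1-\eps_t)\Gamma_t+\eps_t\eta(\ell W_t-\ell_1y_t)-\tfrac12\eps_t|c_t|^2y_t.$$
The last term does not depend on $r$, so $\Lip\Gamma_{t+1}\leq(1-\eps_t)\Lip\Gamma_t+C\eps_t\eta$. The claim follows after a further duration $\log(1/\eta)$.
\end{proof}

From now on all times are at least $t_0$, and we often drop the index $t$. We fix a measurable choice of singular value decomposition and write
$$A=\lambda_1u_1v_1^T+\lambda_2u_2v_2^T,\qquad\lambda_1\geq\lambda_2\geq0,\qquad D=\lambda_1\lambda_2.$$
By Lemma \ref{lem:contract},
\begin{equation}\label{eq:order}
|W(r)-W(r')-A(r-r')|\leq(|q|+C\eta)\,|r-r'|.
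\end{equation}
So the map is ordered when $q$ is small and the area $D$ is not.

\begin{lemma}[Location of the winner]\label{lem:winner}
Let $c$ be the winner for an input $x$. Put $y=x-m$, $p=A^Ty$ and $b=\langle y,q\rangle$. Then
\begin{equation}\label{eq:compare}
\langle p,z-c\rangle\leq\tfrac b2\left(|z|^2-|c|^2\right)+C\eta|z-c|+C\eta^2\qquad\text{for all }z\in\mathbb D.
\end{equation}
If $p\neq0$ and $\nu=p/|p|$, then
$$\big|c-|c|\nu\big|\leq\frac{C\eta}{|p|}\qquad\text{and}\qquad|c-\nu|\leq\frac{C(\eta+\max(b,0))}{|p|}.$$
\end{lemma}

\begin{proof}
Since $|x-w(r)|^2=|y-\eta W(r)|^2$, the winner maximizes
$$\langle p,r\rangle-\tfrac b2|r|^2+g(r),\qquad g=\langle y,\Gamma\rangle-\tfrac\eta2|W|^2.$$
Here $|p|,|b|\leq4$, and $\Lip g\leq C\eta$ by Lemma \ref{lem:contract}. Comparing $c$ with a unit within distance $\eta^2$ of $z$ gives \eqref{eq:compare}.

For both $z=|c|\nu$ and $z=\nu$, the left side of \eqref{eq:compare} is at least $|p||z-c|^2/2$, because $|c|\leq1$. The term containing $b$ vanishes in the first case and is at most $\max(b,0)|z-c|$ in the second. It remains to solve the quadratic inequality for $|z-c|$ and to use $|p|^{-1/2}\leq2/|p|$.
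\end{proof}

\subsection{Pulses}
The errors in Lemma \ref{lem:winner} dominate when $D\lesssim\eta$. In that range we do not know in which direction the algorithm drifts, and we leave it by force. The classical ordering proofs \cite{cf,fla} also use long runs of nearly equal inputs. The point here is that runs of duration $s\ll1$ suffice.

In this subsection all gains lie in $[\eps/2,\eps]$ for some $\eps\leq\eta^2$. Given $t$, let $s_k=T(t,t+k)$ and let $K$ be the first integer with $s_K\geq s$. The inputs $x_t,\dots,x_{t+K-1}$ form a \textit{pulse aimed at} $\bar x\in B(0,2\rho)$ if
$$|x_t-\bar x|\leq\eta^2\qquad\text{and}\qquad|x_{t+k}-x_t|\leq\eta^3s_k^3\quad\text{for }0<k<K.$$

\begin{lemma}[Effect and cost of a pulse]\label{lem:pulse}
If $\bar x$ is $\F_t$-measurable, a pulse aimed at $\bar x$ has conditional probability at least $\exp(-Cs\log(1/\eta)/\eps)$. If the pulse occurs and $|y_t|\geq\sqrt\eta$, then, with $\Pi=\Pi(t,t+K)\in[1/2,1]$,
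$$A_{t+K}=\Pi\,(A_t+s\,y_tc_t^T)+O(\eta),\qquad q_{t+K}=\Pi\,(q_t+s\,y_t)+O(\eta),\qquad|m_{t+K}|\leq|m_t|+2s.$$
\end{lemma}

\begin{proof}
All the balls in the definition lie in $B(0,4\rho)$, where the density is at least $f_0$. We have $s_k\geq k\eps/2$ and $s/\eps\leq K\leq3s/\eps$. The probability bound follows from
$$\sum_{k=1}^K\log\frac1{k\eps}\leq K\log\frac{e}{K\eps}\leq K\log\frac es.$$

Now relabel time so that $t=0$. We claim that the winner hardly moves:
$$\delta_k:=|c_k-c_0|\leq s_k^2\qquad\text{for }0\leq k<K.$$
Put $\xi_k=x_k-x_0$, $z(r)=x_0-w_0(r)$ and $P_k(r)=\prod_{j<k}(1-\eps_jh(r,c_j))$. Then $1/2\leq P_k\leq1$ and $\Lip P_k\leq1$. Solving the recursion for the weights gives
$$x_k-w_k=P_k\,(z+\zeta_k),\qquad\zeta_k=\frac{\xi_k}{P_k}-\sum_{j<k}\frac{\eps_jh(\cdot,c_j)\,\xi_j}{P_{j+1}},$$
where $\sup|\zeta_k|+\Lip\zeta_k\leq C\eta^3s_k^3$. The values of $z$ lie within $49\eta$ of $y_0$, and $\Lip z\leq1$. Since $|y_0|\geq\sqrt\eta$, the function $\log|z+\zeta_k|-\log|z|$ has Lipschitz constant at most $C\eta^2s_k^3$. The unit $c_k$ minimizes $\log P_k+\log|z+\zeta_k|$, and $c_0$ minimizes $\log|z|$. Therefore
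$$\log P_k(c_k)-\log P_k(c_0)\leq C\eta^2s_k^3\,\delta_k.$$
On $[0,4]$ the derivative of $v\mapsto\log(1-\eps_j\Lambda(\eta v))$ lies between $0.49\,\eps_j\eta$ and $0.51\,\eps_j\eta$. By the mean value theorem there are numbers $\alpha_j$ in this range such that the left side equals
$$\sum_{j<k}\alpha_j\left(|c_k-c_j|^2-|c_0-c_j|^2\right)\geq\sum_{j<k}\alpha_j\left(\delta_k^2-2\delta_k\delta_j\right).$$
Hence, for $k\geq1$,
$$\delta_k\leq\frac{2.1}{s_k}\sum_{j<k}\eps_j\delta_j+C\eta s_k^2.$$
Since $\delta_0=0$ and $\sum_{j<k}\eps_js_j^2\leq s_k^3/3$, the claim follows by induction.

Finally, $y_k=\Pi(0,k)y_0+O(\eta^3)$, and so
$$A_K=\Pi A_0+\sum_{k<K}\eps_k\Pi(k+1,K)\,y_kc_k^T=\Pi\Big(A_0+\sum_{k<K}\frac{\eps_k}{1-\eps_k}\,y_0c_k^T\Big)+O(\eta^3).$$
Replacing $c_k$ by $c_0$ costs $O(s^3)=O(\eta)$, and the coefficients sum to $s+O(\eps)$. The same computation applies to $q_K$. The bound on $m_K$ holds because $1-\Pi\leq2s$.
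\end{proof}

\begin{lemma}[Raising the rank]\label{lem:rank}
Suppose that $|m|+|q|\leq\eta$.
\begin{enumerate}
\item[(i)] At most two consecutive pulses, each aimed at a point determined by the past, produce $\lambda_1\geq\tau$.
\item[(ii)] If $\lambda_1\geq\kappa/2$ for a constant $\kappa>0$ depending only on $\mu$, then at most two such pulses produce $D\geq\tau$.
\end{enumerate}
In both cases $|m|+|q|\leq Cs$ afterwards.
\end{lemma}

\begin{proof}
We stop as soon as the desired inequality holds. The last assertion follows from Lemma \ref{lem:pulse}. Let $u$ be the current value of $u_2$, and aim the first pulse at $\rho u$. Afterwards
$$q=\Pi s\rho\,u+O(\eta)\qquad\text{and}\qquad|m|\leq3s.$$

(i) Suppose that still $\lambda_1<\tau$, and aim the second pulse at $-\rho u$. Its first input has $y=-\rho u+O(s)$, so $b\leq-s/C$ and $|p|\leq2\tau$. Using \eqref{eq:compare} with $|z|=1$, we get $1-|c|^2\leq C\tau/s$, and thus $|c|\geq1/2$. By Lemma \ref{lem:pulse} the pulse ends with $\lambda_1\geq s/C-\tau-C\eta\geq\tau$.

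(ii) Before the first pulse $|A^Tu|=\lambda_2\leq2\tau/\kappa$. After it we therefore have $|A^Tu|\leq Cs$, and also $\lambda_1\geq\kappa/5$. Suppose that still $D<\tau$. In the new singular value decomposition, $\lambda_2\leq C\tau$ and $|\langle u_1,u\rangle|\leq|A^Tu|/\lambda_1\leq Cs$. So the component $q^\perp$ of $q$ orthogonal to $u_1$ satisfies
$$s/C\leq|q^\perp|\leq|q|\leq Cs.$$
Let $u'=-q^\perp/|q^\perp|$. By Lemma \ref{lem:contract} there is a vector $\overline W$ with $|\overline W|\leq C$ such that
$$W(r)-\overline W=\lambda_1\langle r,v_1\rangle u_1+\tfrac12(1-|r|^2)\,q+O(\tau).$$
In words, the disk is folded in half and its rim faces the direction $u'$. Aim the second pulse at $m+\eta\overline W+su'$. For its first input $x$, expanding the square gives
$$\eta^{-2}|x-w(r)|^2=\mathrm{const}+\frac{s|q^\perp|}{\eta}(1-|r|^2)+\lambda_1^2\langle r,v_1\rangle^2+O\Big(\frac{s\tau}{\eta}+s\Big),$$
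where the constant does not depend on $r$. The error is $O(\eta^{1/12})$, and $s|q^\perp|/\eta$ is of order $\eta^{-1/3}$. The two middle terms are nonnegative, and they are $o(1)$ at a unit within distance $\eta^2$ of $v_2$. They must then be $o(1)$ at the winner, so $c=\pm v_2+o(1)$.

We have $y=su'+O(\eta)$, so Lemma \ref{lem:pulse} applies. Since $\tau=o(s^2)$, the pulse ends with the matrix
$$\Pi\left(\lambda_1u_1v_1^T\pm s^2u'v_2^T\right)+o(s^2).$$
As $u'\perp u_1$, its area is at least $s^2/C\geq\tau$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

We first show that a small area grows on average once it exceeds $\tau$. Reaching order therefore requires only four pulses, whose probability is at least about $\exp(-\sigma^{-1/2}/\eps)$. Destroying order requires a fluctuation of fixed size, whose probability is $O(\exp(-4a_0/\eps))$ per step. For large $\sigma$ the first event is far more frequent than the second. This comparison of two barriers is familiar from simulated annealing \cite{haj}.

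\subsection{Growth of the area}

\begin{lemma}[Drift]\label{lem:drift}
There is $\kappa>0$, depending only on $\mu$, with the following property. Let $X_t$ be either $\lambda_1(A_t)$ or $D_t$. There are $\F_{t+1}$-measurable variables $Y_t$ with $|Y_t|\leq16$ and $X_{t+1}\geq X_t+\eps_tY_t$ such that
$$\E[Y_t\mid\F_t]\geq X_t\qquad\text{whenever}\quad|m_t|\leq\rho\quad\text{and}\quad\tau/2\leq X_t\leq\kappa.$$
\end{lemma}

\begin{proof}
We drop the time index and write $y_{(i)}=\langle y,u_i\rangle$ and $c_{(i)}=\langle c,v_i\rangle$. The $2\times2$ matrix with entries
$$\langle u_i,A_{t+1}v_j\rangle=(1-\eps)\lambda_i1_{i=j}+\eps\,y_{(i)}c_{(j)}$$
has singular values no larger than those of $A_{t+1}$. Its first entry and its determinant show that we may take
$$Y=y_{(1)}c_{(1)}-\lambda_1\qquad\text{and}\qquad Y=(1-\eps)\left(\lambda_2y_{(1)}c_{(1)}+\lambda_1y_{(2)}c_{(2)}\right)-2D,$$
respectively. Expectations below are conditional on $\F_t$.

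Let $\vartheta=1$ if $\langle y,q\rangle\leq0$, and $\vartheta=|c|$ otherwise. We have $|p|\geq\lambda_1|y_{(1)}|$, and $y_{(1)}$ has a bounded density on $[-2,2]$. Lemma \ref{lem:winner} gives
$$\E\,|c-\vartheta\nu|\leq\E\min\Big(2,\frac{C\eta}{\lambda_1|y_{(1)}|}\Big)\leq\frac{C\eta\log(1/\eta)}{\lambda_1}.$$
Since $\langle\nu,v_i\rangle=\lambda_iy_{(i)}/|p|$, replacing $c$ by $\vartheta\nu$ turns $y_{(i)}c_{(i)}$ into $\vartheta\lambda_iy_{(i)}^2/|p|\geq0$. We keep only the contribution of the set $\{|y|\leq\rho,\ \langle y,q\rangle\leq0\}$. There $\vartheta=1$ and the density of $y$ is at least $f_0$. The integrands are even in $y$, so this set carries at least half of the integral over the ball.

For $X=\lambda_1$ we use $|p|\leq\lambda_1|y|$ and $\lambda_1\geq\tau/2$ to obtain
$$\E\,Y\geq\frac{f_0}2\int_{|y|\leq\rho}\frac{y_{(1)}^2}{|y|}\,dy-C\eta^{1/4}\log(1/\eta)-\lambda_1.$$
This is at least $\lambda_1$ if $\kappa$ and $\eta$ are small.

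For $X=D$ we use $\lambda_2\leq\sqrt D$, which gives $|p|\leq2|y_{(1)}|+\sqrt D$ on the ball. Then
$$\E\,Y\geq\tfrac12D\,I(D)-C\eta\log(1/\eta)-2D,\qquad I(D)=\frac{f_0}2\int_{|y|\leq\rho}\frac{y_{(2)}^2}{2|y_{(1)}|+\sqrt D}\,dy.$$
The integral diverges as $D\to0$, so we can choose $\kappa$ with $I(\kappa)\geq8$. Since $C\eta\log(1/\eta)\leq\tau/2\leq D$, we get $\E\,Y\geq D$.
\end{proof}

\subsection{Quiet intervals}
Let $Z_t$ be the vector formed by $x_t$ and the two variables $Y_t-\E[Y_t\mid\F_t]$. These are bounded martingale differences. Call an interval $[t_1,t_2]$, with $t_2=\infty$ allowed, \textit{$\gamma$-quiet} if
$$\Big|\sum_{i\leq t<j}\eps_tZ_t\Big|\leq\gamma\qquad\text{for all }t_1\leq i<j\leq t_2\text{ with }T(i,j)\leq2.$$
Cutting into pieces shows that the sum is then at most $\gamma(1+T(i,j))$ on every subinterval. If $T(i,j)\leq2$, then $\sum_{i\leq t<j}\eps_t^2\leq2\eps_i$. The maximal form of the Azuma--Hoeffding inequality therefore gives
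\begin{equation}\label{eq:azuma}
\Prob\big([t_1,t_2]\text{ is not $\gamma$-quiet}\mid\F_{t_1}\big)\leq C_0\sum_{t_1\leq i<t_2}\exp\Big(-\frac{\gamma^2}{C_0\eps_i}\Big).
\end{equation}

\begin{lemma}[Quiet evolution]\label{lem:quiet}
Let $[t_1,t]$ be $\gamma$-quiet and let $T=T(t_1,t)$.
\begin{enumerate}
\item[(i)] We have $|m_t|+|q_t|\leq C_1\big(e^{-T/2}(|m_{t_1}|+|q_{t_1}|)+\gamma\big)$.
\item[(ii)] Let $X$ be $\lambda_1$ or $D$. Suppose that $X_{t_1}\geq\chi$, where $\tau\leq\chi\leq\kappa/2$. Suppose also that $\gamma\leq\chi/4$, $\eps_{t_1}\leq\kappa/64$, and $|m|\leq\rho$ on $[t_1,t]$. Then
$$X_t\geq\min\big(\kappa/2,\ \chi(2+T)/4\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All sums over $j$ run over $t_1\leq j<t$. Put $S_j=\sum_{j\leq l<t}\eps_lx_l$. Summation by parts gives
$$n_t:=\sum_j\eps_j\Pi(j+1,t)\,x_j=\Pi(t_1,t)S_{t_1}+\sum_j\eps_j\Pi(j+1,t)\,S_j.$$
Since $|S_j|\leq\gamma(1+T(j,t))$ and $\Pi(j,t)\leq e^{-T(j,t)}$, we get $|n_t|\leq C\gamma$. Moreover
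$$m_t=\Pi(t_1,t)m_{t_1}+n_t,\qquad q_t=\Pi(t_1,t)q_{t_1}+n_t-\sum_j\eps_j\Pi(j+1,t)\,m_j.$$
By the first identity, applied at time $j$, the last sum has norm at most $2Te^{-T}|m_{t_1}|+C\gamma$. This proves (i).

(ii) We use induction on $t$, so $X\geq\chi/2$ on $[t_1,t)$. If $X\leq\kappa$ on $[t_1,t)$, then Lemma \ref{lem:drift} gives
$$X_t\geq\chi+\chi T/2-\gamma(1+T)\geq\chi(2+T)/4.$$
Otherwise let $i<t$ be the last time with $X_i>\kappa$. Then $X_{i+1}\geq\kappa-16\eps_i\geq3\kappa/4$, and the same estimate on $[i+1,t]$ gives $X_t\geq3\kappa/4-\gamma\geq\kappa/2$.
\end{proof}

Call a time $t\geq t_0$ \textit{good} if $D_t\geq\kappa/2$ and $|m_t|+|q_t|\leq\eta$.

\begin{lemma}[Reaching a good time]\label{lem:window}
Let $\eps=\eps_t$ be small in terms of $\mu,\Lambda,\sigma$. Let $J=\lceil10/(\eta\eps)\rceil$ and suppose that $\eps_{t+J}\geq\eps/2$. Then, whatever the state at time $t\geq t_0$,
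$$\Prob\big(\text{some time in }(t,t+J]\text{ is good}\mid\F_t\big)\geq\exp\Big(-\frac1{\eps\sqrt\sigma}\Big).$$
\end{lemma}

\begin{proof}
By a \textit{rest} we mean an $\eta^2$-quiet interval that ends as soon as its duration reaches $1/\eta$. By Lemma \ref{lem:quiet}(i), every rest ends with $|m|+|q|\leq\eta$. If it begins with $|m|+|q|\leq Cs$, then $|m|\leq\rho$ throughout. If it also begins with $X\geq\tau$, then it ends with $X\geq\kappa/2$, by Lemma \ref{lem:quiet}(ii) and $\tau/\eta\to\infty$.

Consider the following five consecutive stages:
\begin{enumerate}
\item a rest;
\item the pulses of Lemma \ref{lem:rank}(i), which give $\lambda_1\geq\tau$;
\item a rest, which gives $\lambda_1\geq\kappa/2$;
\item the pulses of Lemma \ref{lem:rank}(ii), which give $D\geq\tau$;
\item a rest, which gives $D\geq\kappa/2$.
\end{enumerate}
They end at a good time. Their total duration is at most $4/\eta$, so they take at most $J$ steps. Each stage begins at a stopping time. By \eqref{eq:azuma}, each rest has conditional probability at least $1/2$ when $\eps$ is small. With Lemma \ref{lem:pulse}, the whole sequence has probability at least
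$$\tfrac18\exp\big(-C\eta^{1/3}\log(1/\eta)/\eps\big)\geq\exp(-\eta^{1/4}/\eps).\qedhere$$
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\gamma>0$ with $\gamma\leq\kappa/8$ and $2C_1\gamma\leq\min(\rho,\theta\kappa/16)$, and set
$$a_0=\min\Big(\frac12,\frac{\gamma^2}{4C_0}\Big).$$
Neither number depends on $\sigma$. We take $\sigma_0$ so large that $\eta\leq\gamma$ and $2/\sqrt\sigma\leq a_0$.

Suppose that $t_1$ is good, $\eps_{t_1}\leq\kappa/64$, and $[t_1,t_2]$ is $\gamma$-quiet. Lemma \ref{lem:quiet} with $\chi=\kappa/2$ shows that on the whole interval
\begin{equation}\label{eq:trap}
|m|+|q|\leq2C_1\gamma,\qquad D\geq\kappa/4,\qquad\lambda_2\geq\kappa/8.
\end{equation}
For small $\eta$ this gives $|q|+C\eta\leq\theta\lambda_2$. By \eqref{eq:order}, the state is $\theta$-ordered with $L=\eta A$ throughout $[t_1,t_2]$.

(a) Let $t\geq t_0$ be large in terms of $\mu,\Lambda,\theta,\sigma$. Since $a\leq a_0$, the $i$-th summand in \eqref{eq:azuma} is at most $(i+3)^{-4}$. So $[t,\infty)$ is $\gamma$-quiet except with probability $Ct^{-3}$. The interval $[t,2t]$ contains at least $t/(C'\log t)$ disjoint windows as in Lemma \ref{lem:window}. Since $a\geq2/\sqrt\sigma$, each of them contains a good time with conditional probability at least $(2t+3)^{-1/2}$. Hence
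\begin{equation}\label{eq:tail}
\Prob\big([t,2t]\text{ contains a good time and }[t,\infty)\text{ is $\gamma$-quiet}\big)\geq1-\frac C{t^3}-\exp\Big(-\frac{\sqrt t}{C'\log t}\Big).
\end{equation}
On this event $t_*\leq2t$. Thus $t_*$ is almost surely finite and $\E\,t_*\leq2t_0+C'$. Finally, $T(0,t)\geq at/\log(t+3)$ and Lemma \ref{lem:contract} give $t_0\leq C'\log N\log\log N$.

(b) Let $M=\lceil e^{2/(\eps\sqrt\sigma)}\rceil$. Since $t_0\leq C\eps^{-1}\log(N/\eta)$, we have $t-M\geq t_0$ for a suitable $C'$. By Lemma \ref{lem:window}, the probability that $[t-M,t]$ contains no good time is at most
$$\exp\big(-\lfloor M/J\rfloor\,e^{-1/(\eps\sqrt\sigma)}\big),$$
which is doubly exponentially small in $1/\eps$. The interval $[t-M,\,t+e^{a_0/\eps}]$ has length $O(e^{a_0/\eps})$. By \eqref{eq:azuma} it fails to be $\gamma$-quiet with probability $O(e^{-3a_0/\eps})$. For small $\eps$ the two probabilities add up to at most $e^{-a_0/\eps}$.
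\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Let $\mathcal K$ be the compact set of $2\times2$ matrices with $\|A\|_F\leq2$ and $|\det A|\geq\kappa/4$. Put
$$U(A)=\Phi(AA^T)=\E\,|A^Tx|-\tfrac12\|A\|_F^2,\qquad U_*=\Phi(S_*).$$
Since $S_*$ is the unique maximizer, there is $\theta'>0$ such that $U(A)\geq U_*-2\theta'$ implies $\|AA^T-S_*\|\leq\theta$.

Near $\mathcal K$ the function $U$ is $C^1$, with $\nabla U(A)=(Q(A)-I)A$. If this vanishes, then $Q(A)=I$. This says that $AA^T$ is a critical point of the concave function $\Phi$, so $AA^T=S_*$. By compactness there is $\beta>0$ such that
$$\|\nabla U\|_F^2\geq4\beta\qquad\text{on }\mathcal K\cap\{U\leq U_*-\theta'\}.$$

For $A_t\in\mathcal K$, convexity of $A\mapsto\E|A^Tx|$ gives
$$U(A_{t+1})\geq U(A_t)+\eps_tY_t,\qquad Y_t=\langle\nabla U(A_t),\,y_tc_t^T-A_t\rangle-8\eps_t.$$
Set $Y_t=0$ if $A_t\notin\mathcal K$, and append $Y_t-\E[Y_t\mid\F_t]$ to $Z_t$. This changes only $C_0$.

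On $\mathcal K$ we have $|p|\geq\kappa|y|/8$, so Lemma \ref{lem:winner} gives $|y||c-\nu|\leq C(\eta+|q|)$. The map $y\mapsto yy^TA/|A^Ty|$ is Lipschitz, uniformly in $A\in\mathcal K$. Therefore
$$\E[Y_t\mid\F_t]\geq\|\nabla U(A_t)\|_F^2-C(\eta+|m_t|+|q_t|)-8\eps_t.$$

By \eqref{eq:tail}, almost surely there are arbitrarily late good times $t_1$ for which $[t_1,\infty)$ is $\gamma$-quiet. On such an interval \eqref{eq:trap} holds, so $A_t\in\mathcal K$. We choose $\gamma\leq\min(\beta,\theta'/2)$ so small, and $t_1$ so late, that the conditional mean of $Y_t$ is at least $2\beta$ whenever $t\geq t_1$ and $U(A_t)\leq U_*-\theta'$. Over a stretch of duration $T$ spent below this level, $U$ gains at least $\beta T-\gamma$. Hence $U$ exceeds the level at some time. At any later time, the last-exit argument of Lemma \ref{lem:quiet}(ii) gives
$$U(A_t)\geq U_*-\theta'-C\eps_{t_1}-\gamma\geq U_*-2\theta'.\qedhere$$
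\end{proof}

\textit{Remarks.} The proof uses no lattice structure beyond Assumption 3. It does use that the lattice is planar. For a lattice of dimension three or more, the analogue of $I(D)$ stays bounded when only the smallest singular value tends to zero. One should then expect a condition on the data, in line with the dimension selection effect of \cite{rs}.

\end{document}
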